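\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of Linear Speedup for One-Shot Averaged TD($\lambda$)\\ Under Markov Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that $N$ agents run TD($\lambda$) along independent trajectories of one Markov chain and average their parameters once, after $T$ steps. A theorem of Tian, Paschalidis and Olshevsky states that the mean-square error of the average is at most $1/N$ times the single-agent bound, plus $\tilde O(1/T^2)$. We give a short, self-contained proof. One scalar recursion, for the sum of the mean-square error and the norm of the bias, controls both quantities and shows that the iterates are stable. The Markov noise is bounded by one telescoping sum. The proof needs no mixing time, burn-in period or Poisson equation, treats all $\lambda\in[0,1]$ together, and removes the logarithmic factors from the theorem.
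\end{abstract}

\section{Introduction}

Many reinforcement learning algorithms, actor-critic methods among them, repeatedly estimate the discounted reward that a fixed policy will collect. Temporal Difference (TD) learning with linear function approximation does this from a single trajectory while storing only a low-dimensional parameter. Its convergence was established by Tsitsiklis and Van Roy \cite{tvr}.

This paper concerns $N$ agents that evaluate the same policy along independent trajectories. Together they see $N$ times as much data as one agent, and the question is how much they must communicate to obtain an error $N$ times smaller. Such a linear speedup was shown with repeated communication in \cite{khodadadian,dalfabbro}. Liu and Olshevsky \cite{liu} showed that one final average is enough for TD(0) with i.i.d.\ samples. Tian, Paschalidis and Olshevsky \cite{tpo} extended the statement to TD($\lambda$) with Markov sampling. They observed that it follows from two facts about a single agent: its mean-square error is $\tilde O(1/T)$, and so is the norm of its bias. Their argument uses nine lemmas and four recursions. In the arXiv version it also treats the current state as independent of the current parameter, a step that needs repair (Section~\ref{sec:mixing}).

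There are two standard ways to handle this dependence. The first conditions on the trajectory one mixing time in the past \cite{bhandari,srikant,chen}; Mitra \cite{mitra} gives a particularly simple version, for the mean-square error with a constant step size. Without a projection, this requires a bound on the motion of the iterates across the window and a step size that is small relative to its length. It also costs a logarithm. The second solves a Poisson equation and splits the noise into a martingale difference, a telescoping part and a remainder \cite{bmp,haque,agrawal,lee}. This avoids the logarithm, but each part must be carried through the analysis, and for TD($\lambda$) the equation must be solved for a chain that includes the eligibility trace. That the bias is of the order of the step size is known for constant steps \cite{huo} and, for averaged iterates, for steps decaying more slowly than $1/t$ \cite{lauand}. Hu and Syed \cite{hu} propagate first and second moments together, for constant steps, through a linear system indexed by the states of a finite chain.

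Our contribution is a proof of the theorem of \cite{tpo} that uses neither method. Write $\Delta_t$ for the error of one agent. The quantity $\E\|\Delta_t\|^2+\|\E\Delta_t\|$ is the expectation of the quadratic function $\|\Delta_t\|^2+w^\top\Delta_t$ for a suitable unit vector $w$. The usual expansion of the square therefore bounds the bias along with the mean-square error. The noise enters this expansion through a single term. We write that term as a sum over all past increments of the iterate and condition each summand at its own time. The resulting recursion holds from $t=0$, however large the first steps are.

The reduction to one agent is from \cite{tpo}. Lemmas~\ref{l:drift} and~\ref{l:mix} are versions of estimates in \cite{tvr}, and we prove them in full. Telescoping a covariance over past increments is a familiar device for weakly dependent sequences, as in Rio's form of the Lindeberg method \cite{rio}, and the closing induction is of the kind used by Chung \cite{chung}. What we add is the combination that reduces the whole theorem to one recursion.

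\section{Background}

\subsection{Markov Decision Process (MDP)}

Fixing a policy in a finite MDP leaves a Markov chain on a finite set $S$ with transition matrix $P$, a reward $r(s,s')$ for each transition, and a discount factor $\gamma\in(0,1)$. Let $R(s)=\sum_{s'}P(s,s')r(s,s')$. The value function of the policy is $\sum_{t\ge0}\gamma^tP^tR$. We write $\mu$ for the stationary distribution and $D=\operatorname{diag}(\mu)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

\subsection{Value Function Approximation}

The value of a state $s$ is approximated by $\phi(s)^\top\theta$ with $\theta\in\mathbb{R}^d$. Let $\Phi$ be the matrix with rows $\phi(s)^\top$.

\begin{assumption}\label{a:features}
The matrix $\Phi$ has rank $d$, and every state satisfies $\|\phi(s)\|\le1$ and $\mu(s)>0$.
\end{assumption}

The smallest eigenvalue $\omega$ of $\Phi^\top D\Phi$ then lies in $(0,1]$.

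\subsection{Distributed Model and Algorithm}

Fix $\lambda\in[0,1]$ and put
\[
\beta=\gamma\lambda,\qquad \kappa=\frac{\gamma-\beta}{1-\beta},\qquad a=(1-\kappa)\omega\in(0,1].
\]
An agent starts from a pair $(\theta_0,s_0)$, which may be random. Let $\F_t$ be the history generated by $\theta_0,s_0,\dots,s_t$. Given $\F_t$, the agent draws $s_{t+1}$ from $P(s_t,\cdot)$ and sets
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t+\alpha_t\,\delta_{s_t,s_{t+1}}(\theta_t)\,z_t,
\end{equation}
where the TD error and the eligibility trace are
\[
\delta_{s,s'}(\theta)=r(s,s')+(\gamma\phi(s')-\phi(s))^\top\theta,
\qquad z_t=\sum_{j=0}^t\beta^j\phi(s_{t-j}).
\]
Thus $\theta_t$ is $\F_t$-measurable. There is no projection, and TD(0) is the case $\lambda=0$. Agents $i=1,\dots,N$ run \eqref{eq:update} independently, possibly from different initial conditions, and the output is $\bar\theta_T=\frac1N\sum_i\theta_T(i)$.

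The target is the stationary point $\theta^*$, defined by
\begin{equation}\label{eq:star}
\Phi^\top D(I-\beta P)^{-1}\bigl(R+(\gamma P-I)\Phi\theta^*\bigr)=0.
\end{equation}
This is the equation $\Phi^\top D(T^{(\lambda)}\Phi\theta^*-\Phi\theta^*)=0$ of \cite{tvr,tpo}, since summing the geometric series that defines the TD($\lambda$) operator gives $T^{(\lambda)}V=(I-\beta P)^{-1}(R+(\gamma-\beta)PV)$. Lemma~\ref{l:drift} shows that \eqref{eq:star} has exactly one solution.

\subsection{Markov Sampling and Mixing}\label{sec:mixing}

We make the same mixing assumption as \cite{tpo}. Every finite irreducible aperiodic chain satisfies it.

\begin{assumption}\label{a:mixing}
For some $m>0$ and $\rho\in(0,1)$, we have $\|P^n(s,\cdot)-\mu\|_1\le m\rho^n$ for all $s\in S$ and $n\ge0$.
\end{assumption}

This controls the law of $s_t$ given $s_0$, but not its law given $\theta_t$. For example, let the $s_t$ be independent uniform signs, and take $\phi\equiv1$, $r(s,s')=s+s'$ and $\lambda=\theta_0=0$. Then $\theta^*=0$, and the update direction differs from its stationary mean by $s_t+s_{t+1}$. For $t\ge1$ we have $P^t(s_0,\cdot)=\mu$, and yet
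\[
\E\bigl[\theta_t\,(s_t+s_{t+1})\bigr]=\alpha_{t-1}.
\]
So the correlation between the iterate and the noise cannot be bounded by a multiple of $\|P^t(s_0,\cdot)-\mu\|_1$, as it is in \cite[Section~6.1]{tpo}. Lemma~\ref{l:noise} below bounds it by a multiple of the step size.

\section{Main Result}

Let $\nu_{\rm central}(T)=\max_i\E\|\theta_T(i)-\theta^*\|^2$ be the error that the agents attain without communicating.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:features} and~\ref{a:mixing} hold, let $\lambda\in[0,1]$, and suppose that $\E\|\theta_0(i)-\theta^*\|^2\le B^2$ for all $i$. Take $\alpha_t=2/(\omega(1-\kappa)(t+1))$. There is a constant $C$, independent of $N$ and $T$, such that for all $T\ge1$ and all $i$,
\begin{equation}\label{eq:single}
\E\|\theta_T(i)-\theta^*\|^2+\|\E\theta_T(i)-\theta^*\|\le\frac CT .
\end{equation}
Consequently $\nu_{\rm central}(T)\le C/T$ and
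\begin{equation}\label{eq:speedup}
\E\|\bar\theta_T-\theta^*\|^2\le\frac1N\,\nu_{\rm central}(T)+\frac{C^2}{T^2}.
\end{equation}
\end{theorem}

The algorithm, assumptions and step sizes are those of \cite{tpo}. Evaluating Theorem~\ref{t:main} at time $T+t_0$, where $t_0$ is the burn-in time chosen there, gives Theorems~3.1 and~3.2 of that paper. Its single-agent Lemmas~2.1 and~2.2 follow in the same way. Since $\nu_{\rm central}(T)$ is the true single-agent error, any valid upper bound may be substituted for it in \eqref{eq:speedup}.

As in \cite{tpo}, the passage from one agent to $N$ uses only that variances of independent vectors add:
\begin{equation}\label{eq:average}
\E\|\bar\theta_T-\theta^*\|^2
=\frac1{N^2}\sum_{i=1}^N\E\|\theta_T(i)-\E\theta_T(i)\|^2
+\Bigl\|\frac1N\sum_{i=1}^N\bigl(\E\theta_T(i)-\theta^*\bigr)\Bigr\|^2 .
\end{equation}
Each variance is at most $\nu_{\rm central}(T)$, so \eqref{eq:single} implies \eqref{eq:speedup}.

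\section{Proof of Theorem \ref{t:main}}

We fix one agent, drop the index $i$, and write $\Delta_t=\theta_t-\theta^*$. We state three lemmas, deduce the theorem, and then prove the lemmas. The first concerns the matrix of the linear system \eqref{eq:star},
\[
\Sigma=\Phi^\top D(I-\beta P)^{-1}(I-\gamma P)\Phi .
\]

\begin{lemma}\label{l:drift}
For all $y\in\mathbb{R}^d$ and $\alpha\ge0$, we have $y^\top\Sigma y\ge a\|y\|^2$ and $\|I-\alpha\Sigma\|\le1-a\alpha+2\alpha^2$.
\end{lemma}

Appending a constant coordinate to $\Delta_t$ makes the update linear. Choose $\sigma\ge1$ with $|\delta_{s,s'}(\theta^*)|\le\sigma$ for all $s,s'$, and set
\[
v_t=\begin{pmatrix}\Delta_t\\ \sigma\end{pmatrix},\qquad
\psi(s,s')=\begin{pmatrix}\gamma\phi(s')-\phi(s)\\ \delta_{s,s'}(\theta^*)/\sigma\end{pmatrix},\qquad
X_t=z_t\,\psi(s_t,s_{t+1})^\top .
\]
Then $\|\psi\|\le3$, and \eqref{eq:update} becomes
\begin{equation}\label{eq:linear}
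\Delta_{t+1}=\Delta_t+\alpha_tX_tv_t,\qquad \|X_t\|\le L:=\frac3{1-\beta}.
\end{equation}
In particular, every $\Delta_t$ is square integrable. Let $\Psi$ be the matrix with rows $\sum_{s'}P(s,s')\psi(s,s')^\top$, and define
\[
\bar X=\sum_{j\ge0}\beta^j\,\Phi^\top DP^j\Psi .
\]
Since $\Psi v_t=R+(\gamma P-I)\Phi\theta_t$, equation \eqref{eq:star} gives $\bar Xv_t=-\Sigma\Delta_t$.

\begin{lemma}\label{l:mix}
For $0\le k\le t$ we have $\|\E[X_t\mid\F_k]-\bar X\|\le\epsilon_{t-k}$, where
\[
\epsilon_n=3m\sum_{j=0}^n\beta^j\rho^{n-j}+6\sum_{j>n}\beta^j .
\]
\end{lemma}

The numbers $\epsilon_n$ decay geometrically, so $\Gamma=\sum_{n\ge0}(n+2)\epsilon_n$ is finite. The quantities we track are
\[
u_t=\E\|\Delta_t\|^2+\|\E\Delta_t\|,\qquad M_t=\sigma^2+\max_{k\le t}u_k .
\]
Note that $\E\|v_k\|^2\le M_t$ for all $k\le t$.

\begin{lemma}\label{l:noise}
For every $t\ge0$ and every deterministic unit vector $w$,
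\[
\E\bigl[(2\Delta_t+w)^\top(X_t-\bar X)v_t\bigr]\le6L\Gamma\,\alpha_tM_t .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t:main}]
Fix $t\ge0$ and choose a unit vector $w$ with $w^\top\E\Delta_{t+1}=\|\E\Delta_{t+1}\|$. Then $u_{t+1}=\E[\|\Delta_{t+1}\|^2+w^\top\Delta_{t+1}]$. Substituting \eqref{eq:linear} and using $\bar Xv_t=-\Sigma\Delta_t$, followed by Lemmas~\ref{l:drift} and~\ref{l:noise}, we get
\begin{align*}
u_{t+1}
&=\E\bigl[\|\Delta_t\|^2-2\alpha_t\Delta_t^\top\Sigma\Delta_t\bigr]+w^\top(I-\alpha_t\Sigma)\E\Delta_t\\
&\qquad+\alpha_t\E\bigl[(2\Delta_t+w)^\top(X_t-\bar X)v_t\bigr]+\alpha_t^2\E\|X_tv_t\|^2\\
&\le(1-2a\alpha_t)\E\|\Delta_t\|^2+(1-a\alpha_t+2\alpha_t^2)\|\E\Delta_t\|+(6L\Gamma+L^2)\alpha_t^2M_t\\
&\le(1-a\alpha_t)u_t+(2+6L\Gamma+L^2)\alpha_t^2M_t .
\end{align*}
Put $K=4(2+6L\Gamma+L^2)/a^2$. Since $a\alpha_t=2/(t+1)$, this reads
\begin{equation}\label{eq:rec}
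u_{t+1}\le\frac{t-1}{t+1}\,u_t+\frac{KM_t}{(t+1)^2}\qquad(t\ge0).
\end{equation}

The first term on the right is at most $u_t$. Hence $M_{t+1}\le(1+K/(t+1)^2)M_t$, and so
\[
M:=\sup_tM_t\le e^{2K}M_0\le e^{2K}(\sigma^2+B^2+B).
\]
Now \eqref{eq:rec} at $t=0$ gives $u_1\le KM$. If $u_t\le KM/t$ for some $t\ge1$, it gives
\[
u_{t+1}\le\frac{KM}{t+1}\Bigl(\frac{t-1}{t}+\frac1{t+1}\Bigr)\le\frac{KM}{t+1}.
\]
This proves \eqref{eq:single} with $C=Ke^{2K}(\sigma^2+B^2+B)$, and \eqref{eq:speedup} follows from \eqref{eq:average}.
\end{proof}

\subsection{Proof of Lemma \ref{l:drift}}

\begin{proof}
Let $\langle f,g\rangle_D=f^\top Dg$, with norm $\|\cdot\|_D$. Jensen's inequality and the stationarity of $\mu$ give $\|Pf\|_D\le\|f\|_D$. Therefore
\[
(I-\beta P)^{-1}(I-\gamma P)=I-W,\qquad W=(\gamma-\beta)\sum_{j\ge0}\beta^jP^{j+1},\qquad\|Wf\|_D\le\kappa\|f\|_D .
\]
We have $x^\top\Sigma y=\langle\Phi x,(I-W)\Phi y\rangle_D$ and $\omega\|y\|^2\le\|\Phi y\|_D^2\le\|y\|^2$. By Cauchy--Schwarz, $y^\top\Sigma y\ge a\|y\|^2$ and $\|\Sigma\|\le2$. Thus $\|I-\alpha\Sigma\|^2\le1-2a\alpha+4\alpha^2$, and the inequality $\sqrt c\le(1+c)/2$ gives the second claim.
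\end{proof}

\subsection{Proof of Lemma \ref{l:mix}}

\begin{proof}
Let $n=t-k$. We compare $X_t=\sum_{j=0}^t\beta^j\phi(s_{t-j})\psi(s_t,s_{t+1})^\top$ with the series for $\bar X$ term by term. For $j\le n$, the Markov property gives
\[
\E\bigl[\phi(s_{t-j})\psi(s_t,s_{t+1})^\top\mid\F_k\bigr]=\sum_sP^{n-j}(s_k,s)\,\phi(s)\,(P^j\Psi)(s,\cdot),
\]
where each row $(P^j\Psi)(s,\cdot)$ has norm at most $3$. Replacing $P^{n-j}(s_k,s)$ by $\mu(s)$ turns the right side into $\Phi^\top DP^j\Psi$, and changes it by at most $3m\rho^{n-j}$ in norm. For $j>n$, the $j$th term of either sum has norm at most $3\beta^j$.
\end{proof}

\subsection{Proof of Lemma \ref{l:noise}}

\begin{proof}
Write $2\Delta_t+w=Jv_t$, where $J=\begin{pmatrix}2I& w/\sigma\end{pmatrix}$ has norm at most $3$, and let $Q=J^\top(X_t-\bar X)$. We must bound the expectation of
\[
v_t^\top Qv_t=v_0^\top Qv_0+\sum_{k=1}^t\Bigl[(v_k-v_{k-1})^\top Qv_k+v_{k-1}^\top Q(v_k-v_{k-1})\Bigr].
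\]
The vectors in the $k$th summand are $\F_k$-measurable. Its expectation is therefore unchanged if $Q$ is replaced by $\E[Q\mid\F_k]$, which has norm at most $3\epsilon_{t-k}$ by Lemma~\ref{l:mix}. The same applies to the first term with $k=0$. By \eqref{eq:linear} we have $\|v_k-v_{k-1}\|\le L\alpha_{k-1}\|v_{k-1}\|$, so Cauchy--Schwarz gives
\[
\E[v_t^\top Qv_t]\le3\epsilon_tM_t+6LM_t\sum_{k=1}^t\epsilon_{t-k}\,\alpha_{k-1}.
\]
Finally, $\alpha_{k-1}/\alpha_t=(t+1)/k\le t-k+2$ and $1\le(t+2)\alpha_t$. The right side is thus at most
\[
6L\alpha_tM_t\sum_{k=0}^t(t-k+2)\epsilon_{t-k}\le6L\Gamma\alpha_tM_t .\qedhere
\]
\end{proof}

\section{Conclusions}

The linear speedup of one-shot averaging for TD($\lambda$) follows from the single recursion \eqref{eq:rec}, which yields stability, the mean-square error and the bias together. The result holds for every $T\ge1$ and has no logarithmic factors.

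The proof gives $u_T\le KM/T$, where $K$ is bounded by a polynomial in $1/a$, $m$, $1/(1-\rho)$ and $1/(1-\gamma\lambda)$. The factor $M$ measures the largest error along the run. The constants of \cite{tpo} contain similar quantities, namely $\sup_t\E\|\Delta_t\|$ and the error at the end of the burn-in, which are left unevaluated there.

Our estimate of $M$ is crude, but some exponential factor is unavoidable with this step size. Take $\lambda=0$, zero rewards, and two states with features $e_1,e_2$, drawn independently with probabilities $1-\omega$ and $\omega=1/(2n)$. Start from $\theta_0=e_1$ in the first state. With probability at least $1/2$ the chain stays there for $n$ steps, and the $k$th of these steps multiplies the error by $1-4n/k\le-3$. Hence $\E\|\Delta_n\|^2\ge9^n/2$. We have not tried to find the best exponent.

\end{document}
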